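# Risk Tail Bounds for the Averaged Perceptron

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a convex loss, the on-line loss of a learner bounds the risk of the average of its hypotheses. We determine what remains of this principle for the Perceptron under the classification loss. On data with margin $\gamma$, no sample size guarantees that the average has small risk. Random step sizes make the required sample size finite, but equal to $\exp(\Theta(\gamma^{-2}))$. An update threshold $\theta\le 1/4$ reduces it to $\Theta((\gamma^{-2}+\gamma^{-1}\ln(1/\delta))/(\theta\varepsilon))$, for small risk $\varepsilon$ and confidence $1-\delta$. On Boolean instances with $s$ active features, the worst asymptotic ratio of risk to on-line loss lies between $s/2$ and $s/2+1$.**

***Index Terms*—Averaging, lower bounds, martingales, on-line learning, Perceptron, risk bounds.**

## I. Introduction

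This correspondence studies the average of the ensemble of classifiers generated by an on-line algorithm on independent and identically distributed (i.i.d.) data. Let $M_n$ be the per-trial on-line loss over $n$ trials. Cesa-Bianchi and Gentile [3] proved that, for a convex loss with values in $[0,1]$, the risk of the average hypothesis is at most

$$M_n+\frac{36}{n}\ln\frac{nM_n+3}{\delta}+2\sqrt{\frac{M_n}{n}\ln\frac{nM_n+3}{\delta}}\tag{1}$$

with probability at least $1-\delta$. Without convexity, (1) bounds the average risk of the ensemble. In binary classification, twice that quantity then bounds the risk of the majority vote.

The Perceptron is the motivating example of [3], and the average of its weight vectors is a widely used classifier [4], [6]. Yet the loss that drives its updates is not convex. We ask what the Perceptron's on-line loss implies about the risk of this average.

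In general it implies nothing. At every large sample size there is a distribution with margin $\gamma$, so that $M_n\le\gamma^{-2}/n$, on which the average has expected risk $1-O(\gamma^2)$. The reason is that a mistake-driven learner tolerates a correct prediction with arbitrarily small margin. A single trial with a substantially negative margin can therefore outweigh all the others. We show that the average of every deterministic mistake-driven linear learner with a finite mistake bound can converge arbitrarily slowly.

We then find the cost of two remedies. Random step sizes prevent exact cancellations, but the sample size needed for constant risk is still $\exp(\Theta(\gamma^{-2}))$. Updating whenever the margin is below a threshold $\theta\le1/4$ gives, for small $\varepsilon$, the sample size

$$\Theta\left(\frac{1}{\theta\varepsilon}\left(\frac1{\gamma^2}+\frac1\gamma\ln\frac1\delta\right)\right).$$

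The vote of the same ensemble needs only $O((\gamma^{-2}+\ln(1/\delta))/\varepsilon)$ examples, even when $\theta=0$.

Freund and Schapire [6] proved a risk bound for the vote and evaluated the average experimentally. Collins [4] used the average as an approximation to the vote. Other bounds for the Perceptron concern a selected member of the ensemble [2], [3], [10], or the result of cycling through the sample until convergence [7]. The standard guarantees for averages rely on a convex loss [2], [5], [8], [12], [13], and our upper bound in Section II follows that method. We know of no earlier worst-case separation between the average and the vote of the Perceptron's ensemble. Audibert [1] found a different weakness of averaging, in the deviations of progressive mixture rules.

*Notation:* An example $(X,Y)$ consists of a vector and a label in $\{-1,1\}$. The dimension is unrestricted unless specified. We work with signed examples $Z=YX$, and $Z,Z_1,Z_2,\dots$ are i.i.d. The *score* of $z$ under $w$ is $\langle w,z\rangle$. A nonpositive score is a mistake, and the risk is $R(w)=\mathbb P(\langle w,Z\rangle\le0)$. A distribution *has margin* $\gamma$ if $\|Z\|\le1$ and $\langle u,Z\rangle\ge\gamma\|u\|$ almost surely, for some $u\ne0$. The margin of a sequence is defined likewise. The average of the ensemble $w_0,\dots,w_{n-1}$ is

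$$\bar w_n=\frac1n\sum_{t=0}^{n-1}w_t .$$

## II. A Bound on the Risk of the Average

The Perceptron $\mathtt P_0$ starts from $w_0=0$. At trial $t$ it sets $w_t=w_{t-1}+Z_t$ if $\langle w_{t-1},Z_t\rangle\le0$, and $w_t=w_{t-1}$ otherwise. For $\theta>0$, the algorithm $\mathtt P_\theta$ makes the same update whenever $\langle w_{t-1},Z_t\rangle<\theta$ (see, e.g., [9]). Let $K_t$ be the number of updates in the first $t$ trials. Thus $K_n\ge1$, and $K_n=nM_n$ for $\mathtt P_0$.

Assume $\|Z\|\le1$ and put $h_t=(\theta-\langle w_{t-1},Z_t\rangle)_+$. An update at trial $t$ increases $\|w\|^2$ by at most $1+2\theta-2h_t$, and $h_t=0$ at the other trials. Hence

$$\|w_t\|^2+2\sum_{i\le t}h_i\le(1+2\theta)K_t.\tag{2}$$

Under margin $\gamma$ we also have $\|w_t\|\ge\gamma K_t$, which gives the classical bound $K_t\le(1+2\theta)/\gamma^2$ [11].

We use a standard lower tail inequality.

*Lemma 1:* Let $V_1,\dots,V_n\in[0,B]$ be adapted to a filtration $(\mathcal F_t)$, and let $\mu_t=\mathbb E[V_t\mid\mathcal F_{t-1}]$. For all $A,L>0$,

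$$\mathbb P\left(\sum_tV_t\le A,\ \ \sum_t\mu_t\ge A+\sqrt{2ABL}+2BL\right)\le e^{-L}.$$

*Proof:* Let $a=A+\sqrt{2ABL}+2BL$ and $\lambda=(a-A)/(aB)$. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $V_t^2\le BV_t$ give

$$\mathbb E\exp\left(\lambda\Big(1-\frac{\lambda B}2\Big)\sum_t\mu_t-\lambda\sum_tV_t\right)\le1.$$

On the event in question, the exponent is at least $(a-A)^2/(2aB)\ge L$. Markov's inequality completes the proof. □

*Proposition 2:* Run $\mathtt P_\theta$, with $0<\theta\le1/2$, on any distribution with $\|Z\|\le1$. Let $0<\delta<1$ and $L=\ln(K_n(K_n+1)/\delta)$. Then

$$\mathbb P\left(R(\bar w_n)\ge\Big(1+\frac1{2\theta}\Big)\frac{K_n}{n}+\frac{2K_n^{3/4}\sqrt L+4\sqrt{K_n}\,L}{\theta n}\right)\le\delta.$$

Compared with (1), this bound has an extra factor $1/\theta$, and its last term has an extra factor $\sqrt{K_n}$. Section III shows that neither can be removed.

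*Proof:* The function $\phi(w)=\mathbb E(\theta-\langle w,Z\rangle)_+$ is convex and dominates $\theta R(w)$. Therefore

$$\theta nR(\bar w_n)\le\sum_{t=1}^n\phi(w_{t-1}).$$

Fix an integer $k\ge1$ and let $V_t=h_t\mathbf 1\{K_{t-1}\le k\}$. By (2), $V_t\le\theta+\sqrt{2k}\le2\sqrt k$. On the event $K_n=k$ we have $\mu_t=\phi(w_{t-1})$ for all $t\le n$, and (2) gives $\sum_tV_t\le(\theta+1/2)k$.

Apply Lemma 1 with $A=(\theta+1/2)k\le k$, $B=2\sqrt k$ and $L=\ln(k(k+1)/\delta)$. The probability that $K_n=k$ and the stated event occurs is at most $\delta/(k(k+1))$. Now sum over $k$. □

Integer features supply a threshold implicitly. If $Z$ has integer coordinates and $\|Z\|^2\le s$, then every positive score is at least $1$. Consequently,

$$\mathtt P_0\text{ on }Z\ \text{ and }\ \mathtt P_\theta\text{ on }Z/\sqrt s\ \text{ update at the same trials, for all }0\le\theta\le 1/s.\tag{3}$$

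*Proposition 3:* Let $s\ge3$ be an integer. Run $\mathtt P_0$ on integer instances with $\|X\|^2\le s$. With probability at least $1-\delta$,

$$R(\bar w_n)\le\Big(1+\frac s2\Big)M_n+\frac sn\left(2(nM_n)^{3/4}\sqrt L+4\sqrt{nM_n}\,L\right),$$

where $L$ is as in Proposition 2. Conversely, for every $c<s/2$ and $0<p<1$, there is a distribution on Boolean instances with at most $s$ ones for which $\lim_n R(\bar w_n)/M_n>c$ and $\lim_nM_n>0$ with probability at least $1-p$.

Thus the factor $2$ of the vote becomes $s/2$ for the average, up to an additive $1$.

*Proof:* The upper bound follows from (3) and Proposition 2 with $\theta=1/s$.

For the converse, let $x'$ and $x$ be the indicators of $\{0,1\}$ and $\{1,\dots,s\}$. Draw $x'$ with probability $1-p$ and label it $1$. Otherwise draw $x$, and label it $-1$ with probability $\nu\in(1/s,1/2)$ and $1$ with probability $1-\nu$.

Suppose the first instance is $x'$. The weight vector then alternates between $x'$ and $x'-x$, both of which classify $x'$ correctly. It equals $x'-x$ exactly when the latest occurrence of $x$ had label $-1$. The ergodic theorem for finite Markov chains gives, almost surely,

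$$M_n\to2p\nu(1-\nu),\qquad\langle\bar w_n,x\rangle\to1-s\nu<0.$$

So $R(\bar w_n)=p(1-\nu)$ eventually, and the ratio tends to $1/(2\nu)$. Take $\nu$ close to $1/s$. □

## III. The Sample Size Needed by the Average

We give one construction for each extra factor in Proposition 2. The first is Boolean and free of noise.

*Lemma 4:* Let $k\ge1$ and $r,n\ge2$ be integers. There is a distribution on Boolean instances with at most $2r$ ones such that $Z/\sqrt{2r}$ has margin $(12k)^{-1/2}$ and $\mathtt P_0$ satisfies

$$\mathbb P\left(R(\bar w_n)\ge\min\Big\{\frac{kr}{160\,n},\frac1{80}\Big\}\right)>\frac1{20}.$$

*Proof:* Let $h=\lceil n/r\rceil$, $p=1/(4h)$ and $k'=\min\{k,2h\}$. Take disjoint blocks $D,A_1,B_1,\dots,A_{k'},B_{k'}$ of $r$ features each, and further features $c_1,\dots,c_{k'}$. Give probability $p$ to each of the signed examples

$$v_i=\mathbf 1_{A_i}+\mathbf 1_{\{c_i\}},\qquad z_i=-\mathbf 1_{A_i}-\mathbf 1_{B_i},$$

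and the remaining probability to $\mathbf 1_D$. The vector $u=\frac1r\big(\mathbf 1_D+\sum_i(\mathbf 1_{A_i}-2\cdot\mathbf 1_{B_i})\big)$ gives every example score $1$. Since $2r\|u\|^2=10k'+2\le12k$, the margin is as claimed.

Let $F_i$ be the event that $z_i$ occurs in the first $h$ trials and $v_i$ does not occur in the first $2h$ trials. Then

$$\mathbb P(F_i)\ge(1-2ph)(1-e^{-ph})\ge0.11 .$$

Different pairs use disjoint features. On $F_i$, the score of $v_i$ is therefore $0$ until $z_i$ first occurs, then $-r$ until $v_i$ first occurs, and then $1$. At that point $z_i$ has score $r$, so this pair causes no further updates.

In particular, $\langle w_t,v_i\rangle=-r$ for $h\le t\le2h$. If $n>2h$, the scores of $v_i$ over $t<n$ sum to at most $n-r(h+1)<0$. If $n\le2h$, they are all nonpositive, and the one at $t=h\le n-1$ is negative. In both cases $\bar w_n$ misclassifies $v_i$.

With probability at least $0.11-0.05>1/20$, at least $k'/20$ of the events $F_i$ occur, and then $R(\bar w_n)\ge k'/(80h)$. This is at least $1/80$ if $h=1$ or $k'=2h$. Otherwise $k'=k$ and $h\le2n/r$, so it is at least $kr/(160n)$. □

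In the second construction, one point acquires a score of order $-1/\gamma$ and then happens not to be drawn for a while.

*Lemma 5:* Let $0<\theta\le1/4$ and $0<p\le1/2$. Let $J\ge1$ be an integer and $m=4J^2$. There is a distribution with margin $1/(4J)$ on which $\mathtt P_\theta$ satisfies, for all $n\ge2$,

$$\mathbb P(R(\bar w_n)\ge p)\ge\exp\left(-2p\Big(m(1+\ln m)+1+\frac{4\theta n}{3J}\Big)\right).$$

*Proof:* Let $e_0,\dots,e_m$ be orthonormal. Give probability $q=(1-p)/m$ to each of $e_1,\dots,e_m$, and probability $p$ to the unit vector

$$v=be_0-\frac{J-\theta}{m}\sum_{j=1}^me_j,\qquad b=\sqrt{1-\frac{(J-\theta)^2}m}\ge\frac{\sqrt3}2 .$$

The vector $u=\frac{J+1}be_0+\sum_{j\ge1}e_j$ gives every example score at least $1$, and $\|u\|\le4J$.

Let $h=\lceil4\theta n/(3J)\rceil$, and let $\sigma$ be the first trial by which all of $e_1,\dots,e_m$ have occurred. The probability that $v$ is absent from the first $\sigma+h$ trials is

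$$(1-p)^h\prod_{j=1}^m\frac{jq}{jq+p}\ge\exp\big(-2ph-2pm(1+\ln m)\big).$$

On this event each $e_j$ causes one update. The score of $v$ is negative for $1\le t\le\sigma+h$, and it equals $\theta-J\le-3J/4$ for $\sigma\le t\le\sigma+h$. The next $J$ occurrences of $v$ raise it to exactly $\theta$. Meanwhile each $e_j$ keeps a score of at least $1-J^2/m=3/4$, so no other update takes place.

If $n\le\sigma+h$, the sum of the scores of $v$ over $t<n$ is clearly negative. Otherwise it is at most $\theta n-3J(h+1)/4<0$. Thus $\bar w_n$ misclassifies $v$. □

Let $n_\theta(\gamma,\varepsilon,\delta)$ be the least $n_0$ such that $\mathtt P_\theta$ satisfies $\mathbb P(R(\bar w_n)\ge\varepsilon)\le\delta$ for all $n\ge n_0$ and all distributions with margin $\gamma$. The two lemmas yield our first main result.

*Theorem 6:* Let $0<\gamma\le1/4$, $0<\varepsilon\le1/80$ and $0<\delta\le1/20$. For $\theta=0$ we have $n_\theta(\gamma,\varepsilon,\delta)=\infty$. For $0<\theta\le1/4$,

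$$n_\theta(\gamma,\varepsilon,\delta)=\Theta\left(\frac1{\theta\varepsilon}\Big(\frac1{\gamma^2}+\frac1\gamma\ln\frac1\delta\Big)\right)$$

with universal constants, provided that $\ln(1/\delta)\le1/\gamma$ or $\varepsilon\le\gamma/(2\ln(1/\gamma))$. The upper bound does not need this proviso.

For $\theta>0$, the vectors $w_t/\theta$ are the iterates of stochastic gradient descent on the hinge loss with step size $1/\theta$. So even with a convex surrogate and a constant step size, the confidence term of the average exceeds that of the vote by a factor of order $1/\gamma$.

*Proof:* For the upper bound, write $K=K_n\le2/\gamma^2$. In Proposition 2 use $2K^{3/4}\sqrt L\le K+\sqrt KL$ and $L\le\ln(1/\delta)+2\sqrt K$. The risk bound there is then at most

$$\frac{12K+5\sqrt K\ln(1/\delta)}{\theta n}\le\frac{24\gamma^{-2}+8\gamma^{-1}\ln(1/\delta)}{\theta n}.$$

For the lower bounds, note that $n=1$ never suffices, since $\bar w_1=0$. Let $k=\lfloor1/(12\gamma^2)\rfloor\ge1/(24\gamma^2)$. By Lemma 4 and (3), $n_\theta\ge kr/(160\varepsilon)$ for every integer $r\ge2$ with $\theta\le1/(2r)$. If $\theta=0$, let $r\to\infty$. Otherwise take $r=\lfloor1/(2\theta)\rfloor\ge1/(4\theta)$. This gives the first term, which dominates when $\ln(1/\delta)\le1/\gamma$.

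Suppose now that $\ln(1/\delta)>1/\gamma$ and $\varepsilon\le\gamma/(2\ln(1/\gamma))$. Apply Lemma 5 with $p=\varepsilon$ and $J=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$. Since $m\le1/(4\gamma^2)$ and $\gamma\le1/4$,

$$2\varepsilon\big(m(1+\ln m)+1\big)\le\frac{\varepsilon\ln(1/\gamma)}{\gamma^2}\le\frac12\ln\frac1\delta .$$

The failure probability therefore exceeds $\delta$ whenever $n<3J\ln(1/\delta)/(16\theta\varepsilon)$. This gives the second term. □

## IV. Averaging Without a Threshold

A threshold makes the learner update on some correctly classified examples. We now examine three modifications that keep it mistake-driven: changing the averaging weights, the update rule, or the step sizes.

*Proposition 7:* Let $k=\lfloor1/(10\gamma^2)\rfloor\ge2$. Fix nonnegative weights $\lambda_0,\dots,\lambda_{n-1}$ with sum $1$, and let $\tilde w=\sum_t\lambda_tw_t$, where the $w_t$ are generated by $\mathtt P_0$.

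1. If all weights are positive, then some distribution with margin $\gamma$ has
$$\mathbb ER(\tilde w)\ge1-\frac1k-\frac{k+1}{\sqrt n}.$$
2. If $\lambda_t>0$ at $m$ indices $t>k$ that are at least $k$ apart, then some distribution with margin $\gamma$ has $\mathbb ER(\tilde w)\ge mk/(60n)$.

Part 1 covers uniform and exponential averaging. Part 2 shows that averaging over any fixed fraction of the run leaves a constant risk. Its order is that of a union bound over $m$ hypotheses, each of risk $\gamma^{-2}/n$.

*Proof:* Let $e,f_1,g_1,\dots,f_k,g_k$ be orthonormal. Choose $\rho>0$ so that $k\rho^2$ is smaller than every positive weight. For $0<q\le1/k$, use the points

$$z_i=g_i-f_i\ \text{ with probability }q,\qquad v_i=f_i+\rho e\ \text{ with probability }\frac{1-kq}k.$$

After division by $\sqrt2$, they have margin $(10k)^{-1/2}\ge\gamma$, as witnessed by $\sum_i(f_i+2g_i)$. This scaling does not affect the mistakes of $\mathtt P_0$, so we omit it.

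No point causes two updates. Indeed, as long as none has done so, a point $v_i$ that has caused an update has score at least $\rho^2$, and such a point $z_i$ has score at least $1$. Hence $0\le\langle w_t,e\rangle\le k\rho$. Also, each $z_i$ causes an update when it first occurs.

The first of the points $v_j$ to occur causes an update and makes $\langle w,e\rangle$ positive. Call all other indices *regular*. For regular $i$, the point $v_i$ causes no update before $z_i$ has occurred. Its score is thus always at most $k\rho^2$. From the first occurrence of $z_i$ until the next occurrence of $v_i$, its score is at most $k\rho^2-1$. If this period contains an index of positive weight, then $\langle\tilde w,v_i\rangle<0$.

For Part 1 we may assume $n\ge k^2$. Take $q=n^{-1/2}$. The point $z_i$ is absent from the first $n-1$ trials with probability $(1-q)^{n-1}\le n^{-1/2}$, and at most one index is not regular. So the expected risk is at least $(1-kq)(1-1/k-n^{-1/2})$, which implies the claim.

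For Part 2 take $q=1/(4n)$, so that $kq\le1/4$. Fix $i$, one of the $m$ indices $t$, and $\tau\in(t-k,t]$. Consider the event that $Z_1=v_j$ for some $j\ne i$, that $z_i$ first occurs at trial $\tau$, and that $v_i$ is absent from trials $\tau+1,\dots,t$. Its probability is at least $\frac38\cdot\frac34\cdot q\cdot\exp(-1)$. These $mk$ events are disjoint, and each makes $\tilde w$ misclassify $v_i$. The points $v_i$ have total probability at least $3/4$, and the bound follows. □

Call a deterministic algorithm *conservative* if its weight vector depends only on the sequence of examples on which it has made mistakes. The $p$-norm Perceptrons are examples. So is the Perceptron with its nonzero hypotheses rescaled to unit length, whose average is the normalized average of [6].

*Proposition 8:* Consider a conservative algorithm in $\mathbb R^3$ that makes finitely many mistakes on every sequence of unit vectors with margin $1/8$. There is an integer $T$ with the following property. For every sequence $1/3\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$ tending to $0$, some distribution with margin $1/8$ satisfies

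$$\mathbb P\big(R(w_n)=0\text{ and }R(\bar w_n)\ge\varepsilon_n\text{ for all }n\ge T\big)\ge3^{-T}.$$

*Proof:* All labels will be $1$. Present a unit vector $z_1$ until the current hypothesis $w'$ classifies it correctly. Choose a unit vector $z_2\perp z_1$ with $\langle w',z_2\rangle\le0$. Keep presenting a misclassified member of $\{z_1,z_2\}$ until the hypothesis $w''$ is correct on both. Both stages end, by the assumption on the number of mistakes. The signs of the scores show that $w'$ is not a multiple of $w''$.

Let $T$ be the length of this sequence and $S=w_0+\dots+w_{T-1}$. Inserting one more copy of $z_1$ at the end of the first stage adds $w'$ to $S$ and leaves $w''$ unchanged. We may therefore assume that $S$ is not a multiple of $w''$.

The unit vectors $v\perp w''$ with $\langle S,v\rangle<0$ then form an open half circle. Its endpoints are antipodal, so it contains a vector $v$ with $\langle c,v\rangle>-1/4$, where $c=(z_1+z_2)/\sqrt2$. The vector $u=c+v/2$ has norm at most $3/2$ and gives each of $z_1,z_2,v$ a score greater than $1/5$.

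For each $i\ge1$, tilt $v$ slightly toward $w''$ to obtain a unit vector $v_i$ with

$$\langle u,v_i\rangle>1/5,\qquad 0<i\langle w'',v_i\rangle<-\langle S,v_i\rangle .$$

Give $v_i$ probability $\varepsilon_i-\varepsilon_{i+1}$, and divide the rest equally between $z_1$ and $z_2$. This distribution has margin $2/15>1/8$.

With probability at least $3^{-T}$, the sample begins with the sequence constructed above. Since $R(w'')=0$, we then have $w_n=w''$ and $n\bar w_n=S+(n-T)w''$ for all $n\ge T$. This average misclassifies every $v_i$ with $i\ge n$. □

The constructions so far depend on knowing the updates exactly. One might therefore expect random step sizes to restore a polynomial bound. Our second main result shows that they do not. Consider the Perceptron whose $j$th update is $w\leftarrow w+\eta_jZ_t$, still made only on mistakes.

*Theorem 9:*

1. For every $0<\gamma\le10^{-4}$ there is a distribution with margin $\gamma$ such that
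$$\mathbb ER(\bar w_n)>1/10\qquad\text{for all }2\le n\le\exp(\gamma^{-2}/600).$$
This holds for every rule, possibly randomized, that chooses each $\eta_j\in[1,2]$ from the examples seen so far, including the current one.
2. If the $\eta_j$ are i.i.d. uniform on $[1,2]$ and independent of the data, then every distribution with margin $\gamma$ satisfies
$$\mathbb ER(\bar w_n)\le\exp(6\gamma^{-2})\,n^{-1/4}.$$

With uniform step sizes, the sample size needed for expected risk $1/10$ is thus $\exp(\Theta(\gamma^{-2}))$. The lower bound replaces cancellation by feedback. Each mistake on an auxiliary example removes, on average, a constant fraction of the score of a frequent point, and never changes the sign of that score.

*Proof of Part 1:* Let $\kappa=10^{-3}$ and $N=\lfloor\gamma^{-2}/20\rfloor$, and let $e,f,g_1,\dots,g_{2N}$ be orthonormal. With probabilities $1/2$, $1/4$ and $1/4$, respectively, draw

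$$z=\frac{f-e}2,\qquad v=\kappa e,\qquad\zeta=\frac{g_l-\xi e+4\xi^2f}{2}.$$

Here $l$ is uniform on $\{1,\dots,2N\}$, and $\xi=\kappa U^2$ with $U$ independent and uniform on $(0,1]$. All these points have norm at most $1$. They have score at least $1$ under

$$u=\kappa^{-1}e+(\kappa^{-1}+2)f+3\sum_lg_l,$$

and $\|u\|^2\le2.1\cdot10^6+18N\le\gamma^{-2}$.

Write $a_t=\langle w_t,e\rangle$ and $b_t=\langle w_t,f\rangle$. The average misclassifies $v$ if $\sum_{t<n}a_t<0$. From now on, condition on $Z_1=z$. Then $a_1\le-1/2$ and $1/2\le b_1\le1$.

While $a_t\le0$, only $v$ causes updates, and each raises $a_t$ by between $\kappa$ and $2\kappa$. Let $T$ be the first trial with $a_T>0$. Then $a_T\le2\kappa$. Moreover, $a_t\le-1/4$ for $1\le t\le126$, so

$$\sum_{t<T}a_t<-31.\tag{4}$$

We claim that for all $t\ge T$,

$$0<a_t\le2\kappa,\qquad1/2\le b_t\le9/8.\tag{5}$$

While (5) holds, $z$ and $v$ are classified correctly. So is every $\zeta$ whose index $l$ has already been used in an update, since then $\langle w_t,g_l\rangle\ge1/2$. A point $\zeta$ with an unused index causes an update exactly when

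$$\xi\le a_t/(4b_t).\tag{6}$$

Such an update lowers $a_t$ by $\eta\xi/2\le a_t/2$, and raises $b_t$ by $4\xi$ times that amount. The total increase of $b_t$ is therefore at most $8\kappa^2$. This proves (5) by induction, and shows that $a_t$ is nonincreasing for $t\ge T$.

Put $\alpha_t=a_t/(2\kappa)\in(0,1]$, and let $\sigma$ be the trial of the $N$th update after $T$. The right-hand side of (6) lies between $4\kappa\alpha_t/9$ and $\kappa$. For $T\le t<\sigma$, at least half of the indices are unused. Given the past, an update then occurs at trial $t+1$ with probability at least

$$\frac14\cdot\frac12\cdot\frac23\sqrt{\alpha_t}=\frac{\sqrt{\alpha_t}}{12}.$$

In particular, $\sigma$ is almost surely finite. Given also that this update occurs, $\xi$ has mean $a_t/(12b_t)\ge2a_t/27$. Since $\eta\ge1$,

$$\mathbb E[\alpha_t-\alpha_{t+1}\mid\text{past, update}]\ge\alpha_t/27.\tag{7}$$

Now $\sqrt{\alpha_t}-\sqrt{\alpha_{t+1}}\ge(\alpha_t-\alpha_{t+1})/(2\sqrt{\alpha_t})$. Hence, for $T\le t<\sigma$,

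$$\mathbb E\big[\sqrt{\alpha_t}-\sqrt{\alpha_{t+1}}\ \big|\ \text{past}\big]\ge\alpha_t/648.$$

Telescoping gives $\mathbb E\sum_{T\le t<\sigma}\alpha_t\le648$. Applying (7) at each of the $N$ updates gives $\mathbb E\alpha_\sigma\le(26/27)^N$, which is at most $1/n$ in the stated range of $n$. By monotonicity,

$$\mathbb E\sum_{T\le t<n}a_t\le2\kappa\,(648+n\,\mathbb E\alpha_\sigma)<1.3 .$$

By Markov's inequality, this sum is less than $31$ with probability at least $19/20$. In that case $\sum_{t<n}a_t<0$. This follows from (4) if $n>T$, and it is immediate if $2\le n\le T$. Removing the conditioning, we obtain

$$\mathbb ER(\bar w_n)\ge\frac12\cdot\frac{19}{20}\cdot\frac14>\frac1{10}.\qquad□$$

*Proof of Part 2:* At any time, the steps taken so far satisfy $\gamma\sum_j\eta_j\le\|w\|\le(2\sum_j\eta_j)^{1/2}$. So an infinite run has at most $k=\lfloor2/\gamma^2\rfloor$ updates, where $k\ge2$. The claim is trivial for $n<256$. For larger $n$, put $\rho=n^{-1/2}$ and $\tau=\lceil n^{3/4}\rceil\le n/2$.

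Let $Z$ be an independent test example, and let $m_j$ be its score after $j$ updates. Set $m_j=m_{j-1}$ if there is no $j$th update. We bound the probabilities of three events.

*The score shrinks sharply.* For every real $c$ we have $\mathbb E|1+\eta_jc|^{-1/2}\le6$. Indeed, for $|c|\le1/4$ the integrand is at most $\sqrt2$, and for $|c|>1/4$ the expectation is at most $2\int_{-1/2}^{1/2}|x|^{-1/2}dx<6$. We can write $m_j=m_{j-1}+\eta_jc_j$, where $c_j$ is determined by the data, by $Z$, and by the earlier step sizes. Hence $\mathbb E\big[|m_i/m_j|^{1/2};\,m_i\ne0\big]\le6^{j-i}$ for $i<j$. By Markov's inequality,

$$\mathbb P\big(|m_j|<\rho|m_i|\text{ for some }i<j\le k\big)\le k^26^kn^{-1/4}.$$

*An update occurs late.* Given the successive values taken by the weight vector, the waiting times between updates are independent geometric variables. A geometric variable takes the value $g$ with probability at most $1/g$. If the $j$th update occurs at trial $t$, then one of the first $j$ waiting times is at least $t/j$. Conditioning on the other waiting times and summing over the $j$ choices bounds the probability of this by $j^2/t$. So an update occurs at trial $t$ with probability at most $k^3/t$. The probability of an update in the last $\tau$ trials is then at most $2k^3\tau/n\le4k^3n^{-1/4}$.

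*The test example is often misclassified.* Let $D$ count the indices $t<n$ with $\langle w_t,Z\rangle\le0$. Then $\mathbb ED=\mathbb EK_n\le k$, so $\mathbb P(D\ge\rho\tau)\le kn^{-1/4}$.

Suppose none of the three events occurs. The last $\tau$ members of the ensemble give $Z$ the same score $m_j$, which is positive because $D<\tau$. Every earlier score is at least $-m_j/\rho$. Therefore

$$n\langle\bar w_n,Z\rangle\ge\tau m_j-Dm_j/\rho>0.$$

It follows that $\mathbb ER(\bar w_n)\le(k^26^k+4k^3+k)n^{-1/4}\le20^kn^{-1/4}$, which implies the claim. □

## V. Discussion, Conclusions, and Open Problems

The convexity assumption behind the averaging bound of [3] cannot be dropped for the Perceptron, even on separable data. The guarantee for its average is governed by the smallest positive score that the learner accepts without an update. A threshold bounds this score from below, and so do integer features. Random step sizes allow it to become exponentially small.

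The treatment of ties matters for the same reason. Suppose the Perceptron predicts $1$ when $\langle w,x\rangle=0$ and updates only after a wrong prediction. On the two examples $((1,0),1)$ and $((1,1),-1)$, it moves from $(0,0)$ to $(-1,-1)$ and then stays at $(0,-1)$, which is correct on both. Its average eventually misclassifies $(1,0)$ forever. Proposition 3 therefore requires ties to trigger updates.

Our lower bounds are worst-case statements, and they do not conflict with the good performance reported in [4], [6]. Three questions remain. We have not shown that the confidence term of Theorem 6 is sharp when $\ln(1/\delta)>1/\gamma$ and $\varepsilon>\gamma/(2\ln(1/\gamma))$ both hold. We do not know the optimal dependence on $n$ in Part 2 of Theorem 9. Finally, Part 1 of that theorem uses the initialization $w_0=0$, and it is open whether a random initial vector combined with random step sizes gives a polynomial sample size.
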